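# Switching Times and the Local Speed of Time-Domain Decomposition for Mixed-Integer Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the time-domain decomposition of Hante, Krug, and Schmidt slows down when a fixed horizon is cut into $N$ equal subintervals. The problems have linear dynamics, a fixed initial state, convex quadratic terminal costs, and a finite control set. The subproblems are solved exactly, the parameters of the method are fixed, and we count the iterations that the linearized method needs to halve every error. For almost all data for which the optimality system has a solution with $m\ge1$ switchings, this count is $N^{\alpha+o(1)}$ with $\alpha=1+1/(2+\max\{m-d,0\})$, provided that a dimension $d$ given by the terminal conditions is positive. For $d=0$, it is of order $N$. The exponent arises from Diophantine approximation of the switching times. In a scalar example, each of the orders $N$, $N^{3/2}$, and $N^2$ occurs for a dense set of targets. Changing the relaxation at a single interface restores the order $N$, in a weighted norm, at every regular nondegenerate solution.

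*Key words and phrases.* Mixed-integer optimal control, Time-domain decomposition, Convergence rates, Pointwise damping, Diophantine approximation.

## 1. Problem Statement and Optimality Conditions

The problems studied in this paper read

$$\begin{aligned}\min\quad&\tfrac12x(1)^\top Qx(1)+q_{\rm f}^\top x(1)+\int_0^1L(u)\,\mathrm dt&&\text{(1a)}\\ \text{s.t.}\quad&\dot x=Ax+Bu+c\quad\text{a.e. in }(0,1),&&\text{(1b)}\\&x(0)=x_0,\quad Rx(1)=c_{\rm f},&&\text{(1c)}\\&u(t)\in U\quad\text{a.e. in }(0,1).&&\text{(1d)}\end{aligned}$$

The state takes values in $\mathbb R^n$, the set $U$ is finite, and $L:U\to\mathbb R$ is arbitrary. The matrix $Q$ is symmetric and positive semi-definite, and $R$ has full row rank or is absent. Let $P$ be the orthogonal projector onto $\ker R$. An *extremal* is a feasible pair $(x,u)$ together with an adjoint state $\lambda$ such that

$$\dot\lambda=-A^\top\lambda,\qquad P\big(\lambda(1)+Qx(1)+q_{\rm f}\big)=0,\qquad u(t)\in\operatorname*{arg\,max}_{v\in U}\ \langle\lambda(t),Bv\rangle-L(v).\tag{2}$$

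Building on methods for partial differential equations [15], Hante, Krug, and Schmidt [10] compute extremals by solving mixed-integer problems on $N$ subintervals in parallel and exchanging Robin data at the interfaces. They prove that the jumps at the interfaces tend to zero and leave rates open. Shorter subintervals make the subproblems easier, but their experiments show that the number of iterations grows, about linearly in $N$ for one problem and about quadratically for another. We ask what determines this growth.

Rates are known for related methods without integer restrictions. For unconstrained parabolic control problems, Gander and Lu [8] compute convergence factors for two subintervals, and Lu and Vanzan [16] prove weak scalability for many subintervals of fixed length. Exact rates of the alternating direction method of multipliers on graphs are available for smooth consensus problems [7, 11]. These analyses use curvature that is present in every subproblem. For finite $U$, the control reacts to a small change of $\lambda$ only near its switching times, so that all but boundedly many subproblems dissipate nothing. We are not aware of a sharp result on the dependence on $N$ in this situation.

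We show that the error behaves like a vibrating string with a damper at each switching time. The decay of such a string is known to depend on Diophantine properties of the damper location [1, 4, 12]. Here, this effect competes with a viscosity that is caused by the relaxation step of the method.

To state the outcome, we split $\mathbb R^n$ orthogonally into

$$E_0=(\ker R)^\perp,\qquad E_1=\ker R\cap\ker Q,\qquad E_2=(E_0\oplus E_1)^\perp,$$

with projectors $P_j$ and dimensions $d_j$, and we set $d=\max\{d_0,d_1\}$. Thus, $d=0$ means that there is no terminal constraint and $Q$ is definite. Let $\ell_N$ be the number of iterations that the method, linearized at the solution, needs on a uniform partition to halve every error. Our main result, Theorem 3, concerns almost all data $(A,B,L,q_{\rm f},c_{\rm f})$. If $d\ge1$ and there is an extremal with $m\ge1$ switchings, then

$$\lim_{N\to\infty}\frac{\log\ell_N}{\log N}=1+\frac1{r+1},\qquad r:=1+\max\{m-d,0\}.\tag{3}$$

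The exponent is $3/2$ for up to $d$ switchings. Further switchings lower it to $4/3$, $5/4$, and so on.

Section 2 linearizes the method, and Section 3 expresses $\ell_N$ through the eigenfrequencies of a limit system. We prove (3) under explicit conditions in Section 4 and verify these for almost all data in Section 5. Section 6 presents a modification with linear growth, Section 7 contains examples, and Section 8 concludes.

## 2. Time-Domain Decomposition and Its Linearization

Fix $\gamma>0$ and $\varepsilon\in(0,1)$, and let $h=1/N$ and $t_k=kh$. For a pair $y=(x,p)$ with one-sided limits at $t_1,\dots,t_{N-1}$, we define

$$(\mathcal Iy)_k=\big((x+p)(t_k^-),\,(x-p)(t_k^+)\big),\qquad(\mathcal Oy)_k=\big((x+p)(t_k^+),\,(x-p)(t_k^-)\big).\tag{4}$$

Given $X\in\mathbb R^{2n(N-1)}$, solve (1b)–(1d) and (2) separately on each subinterval subject to $\mathcal I(x,\gamma\lambda)=X$, and set $TX=\mathcal O(x,\gamma\lambda)$. These are the optimality systems of the virtual control problems of [10], which are solvable by Neustadt's existence theorem [17]. The mapping $T$ is single-valued and non-expansive [10, Lemma 5], and its fixed points correspond to the extremals. Algorithm 1 of [10] is the iteration

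$$X^{\ell+1}=\varepsilon X^\ell+(1-\varepsilon)TX^\ell.\tag{5}$$

If an extremal exists, (5) converges to a fixed point from every starting point by the Krasnosel'skiĭ–Mann theorem [2].

**Definition 1.** *An adjoint state $\lambda$, or an extremal containing it, is* regular *if there are times $0<s_1<\dots<s_m<1$ with the following properties. At all other times in $[0,1]$, the maximizer in (2) is unique, and it takes the successive values $u_0,\dots,u_m$. At $s_i$, the only maximizers are $u_{i-1}$ and $u_i$, and the function*

$$\sigma_i(t)=\langle\lambda(t),B(u_i-u_{i-1})\rangle-L(u_i)+L(u_{i-1})$$

*satisfies $\dot\sigma_i(s_i)>0$. An integer $N\ge2$ is* admissible *if no $s_i$ is an interface.*

From now on, we consider a regular extremal, an admissible $N$, and the corresponding fixed point $X^*$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on the problem, $\gamma$, $\varepsilon$, and auxiliary exponents $\kappa$, but not on $N$ or on any frequency. Norms are Euclidean, except for $\|X\|_1=\sum_k|X_k|\le\sqrt N\|X\|$.

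With $b_i=B(u_i-u_{i-1})/\sqrt{\gamma\dot\sigma_i(s_i)}$, the variational system for $(x,\gamma\lambda)$ is

$$\begin{aligned}&\dot y=\mathcal Ay,\qquad\mathcal A=\operatorname{diag}(A,-A^\top),&&\text{(6a)}\\&y(s_i^+)=y(s_i^-)+(b_if_i,0),\qquad f_i:=b_i^\top p(s_i),&&\text{(6b)}\\&x(0)=0,\qquad\mathcal By(1):=P_0x(1)+P\big(p(1)+\gamma Qx(1)\big)=0.&&\text{(6c)}\end{aligned}$$

Such jump conditions are familiar from the sensitivity analysis of bang-bang controls; see, e.g., [6]. Since $Q$ is definite on $E_2$, the terminal condition implies

$$P_0x(1)=P_1p(1)=0,\qquad|P_2x(1)|^2\asymp|P_2p(1)|^2\asymp\gamma\langle x(1),Qx(1)\rangle=-\langle x(1),p(1)\rangle.\tag{7}$$

A *broken solution* is a complex solution of (6) with arbitrary jumps at the interfaces. Its dissipation is

$$\mathcal F(y)=\sum_{i=1}^m|f_i|^2+\gamma\langle x(1),Qx(1)\rangle.$$

**Lemma 1.** *Every broken solution satisfies*

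$$\|\mathcal Iy\|^2-\|\mathcal Oy\|^2=4\mathcal F(y),\qquad\|\mathcal Iy\|^2\asymp\sum_{k=1}^{N-1}|y(t_k^-)|^2+|y(t_k^+)|^2.\tag{8}$$

*The mapping $\mathcal I$ is a bijection from the broken solutions onto $\mathbb C^{2n(N-1)}$. Moreover, $T$ is differentiable at $X^*$ with derivative $D=\mathcal O\mathcal I^{-1}$, and $\|D\|\le1$.*

*Proof.* The function $F=\operatorname{Re}\langle x,p\rangle$ is constant along (6a), increases by $|f_i|^2$ at $s_i$, and vanishes at $0$. Hence,

$$\|\mathcal Iy\|^2-\|\mathcal Oy\|^2=4\sum_k\big(F(t_k^-)-F(t_k^+)\big)=4\sum_i|f_i|^2-4F(1)=4\mathcal F(y).$$

Since $\|\mathcal Iy\|^2+\|\mathcal Oy\|^2$ is twice the sum in (8), the second relation follows. Thus, $\mathcal I$ is injective on a space of dimension at least $2nN-2n$, so it is bijective.

A small perturbation $p/\gamma$ of $\lambda$ preserves the sequence of control values. To first order, it moves $s_i$ by $-\langle p(s_i),B(u_i-u_{i-1})\rangle/(\gamma\dot\sigma_i(s_i))$, which produces the jump (6b). Near the extremal, the subproblems therefore form a smooth square system for the initial values on the subintervals. Its Jacobian is invertible because $\mathcal I$ is injective, and the implicit function theorem gives the derivative. □

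**Definition 2.** *Let $D_\varepsilon=\varepsilon I+(1-\varepsilon)D$. We denote its spectral radius by $\rho_N$ and set $\ell_N=\min\{\ell:\|D_\varepsilon^\ell\|\le1/2\}$.*

## 3. The Limit System and the Iteration Count

Let $J(x,p)=(p,x)$. For $\omega\in\mathbb C$, we replace (6a) by

$$\dot y=(\mathcal A+\mathrm i\omega J)y.\tag{9}$$

This describes time-harmonic solutions of the wave system $\partial_\tau p=\partial_tx-Ax$, $\partial_\tau x=\partial_tp+A^\top p$. In it, $t$ is the spatial variable and (6b) is a point damper.

Let $\Phi(t;\omega)$ be the fundamental matrix of (9) and (6b), and set

$$M(\omega)v=\mathcal B\,\Phi(1;\omega)(0,v),\qquad\Sigma=\{\omega\in\mathbb C:\det M(\omega)=0\}.$$

We call the extremal *nondegenerate* if $0\notin\Sigma$, i.e., if the linearized optimality system (6) has only the trivial solution.

Along (9), the derivative of $\operatorname{Re}\langle x,p\rangle$ is $-\operatorname{Im}\omega\,|y|^2$. An eigenfunction $y$ for $\omega\in\Sigma$ therefore satisfies

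$$\operatorname{Im}\omega\int_0^1|y|^2\,\mathrm dt=\mathcal F(y).\tag{10}$$

Consequently, $\Sigma$ is a closed discrete subset of the closed upper half-plane. It is invariant under $\omega\mapsto-\bar\omega$.

We define $\Phi_N$ and $M_N$ in the same way from (6a), (6b), and the interface rule $y(t_k^+)=e^{\mathrm i\omega hJ}y(t_k^-)$.

**Lemma 2.** *For $|\operatorname{Im}\omega|\le1$, the matrices $\Phi$, $\Phi_N$ and their inverses are uniformly bounded, $\Phi$ is Lipschitz in $\omega$, and $\Phi_N-\Phi=O(h|\omega|)$. If $y$ is a broken solution and $Y=(e^{\mathrm i\omega h}-D)\mathcal Iy$, then*

$$|y(t_k^+)-e^{\mathrm i\omega hJ}y(t_k^-)|\asymp|Y_k|,\qquad y(t)=\Phi_N(t;\omega)y(0)+O(\|Y\|_1).\tag{11}$$

*In particular, $e^{\mathrm i\omega h}$ is an eigenvalue of $D$ if and only if $\det M_N(\omega)=0$.*

*Proof.* Let $\bar t=t_k$ for $t\in(t_k,t_{k+1})$. The functions $e^{-\mathrm i\omega tJ}\Phi$ and $e^{-\mathrm i\omega\bar tJ}\Phi_N$ are continuous at the interfaces. They solve (6a) and (6b) with coefficients conjugated by $e^{\mathrm i\omega tJ}$ and $e^{\mathrm i\omega\bar tJ}$, respectively. For $|\operatorname{Im}\omega|\le2$, these coefficients are bounded and differ by $O(h|\omega|)$. Gronwall's inequality and Cauchy's estimate give the first claims.

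The matrix $e^{\mathrm i\omega hJ}$ multiplies $x\pm p$ by $e^{\pm\mathrm i\omega h}$. Hence, the first relation in (11) follows from (4), and the second one by variation of constants. □

Because $D$ need not be normal, approximate eigenvalues are not automatically close to true ones. The next lemma shows that they are on the unit circle. Its second step uses the positivity argument of Davies and Simon [5], whose bound alone would lose a factor $N$.

**Lemma 3.** *For real $\omega$, the number $\psi_N(\omega)=N\sigma_{\min}(e^{\mathrm i\omega h}-D)$ satisfies*

$$\psi_N(\omega)\asymp\sigma_{\min}(M_N(\omega))\asymp\min\{1,N\operatorname{dist}(e^{\mathrm i\omega h},\operatorname{spec}D)\}.\tag{12}$$

*Moreover,*

$$\sigma_{\min}(M(\omega))\asymp\min\{1,\operatorname{dist}(\omega,\Sigma)\}.\tag{13}$$

*Proof. Step 1.* Let $X=\mathcal Iy$ attain $\psi_N$, with $\|X\|^2=N$. Then $\|Y\|_1\le\psi_N$. If $\psi_N$ is small, (8) and (11) give $|p(0)|\gtrsim1$ and $|M_Np(0)|\lesssim\psi_N$. As $M_N$ is bounded, $\sigma_{\min}(M_N)\lesssim\psi_N$ holds in all cases.

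Conversely, let $|v|=1$ and let $a$ satisfy $\mathcal B\Phi_N(1)a=M_Nv$. The function

$$\Phi_N(t)\Big((0,v)-\frac k{N-1}a\Big),\qquad t\in(t_k,t_{k+1}),$$

is a broken solution with $|Y_k|\lesssim h|a|$. The choice $a=(0,v)$ yields $\psi_N\lesssim1$. Since $\mathcal B$ is onto, we can also choose $|a|\lesssim|M_Nv|$, which yields $\psi_N\lesssim|M_Nv|$ whenever $|M_Nv|$ is small. This proves the first relation in (12).

*Step 2.* The upper bound for $\psi_N$ by the last term in (12) is now clear. For the lower bound, we may assume $0<\psi_N\le1$. Let $z_\tau=(1+\tau)e^{\mathrm i\omega h}$ and

$$\Pi(\tau)=\operatorname{tr}\operatorname{Re}\big[(z_\tau+D)(z_\tau-D)^{-1}\big]=\sum_\mu\frac{|z_\tau|^2-|\mu|^2}{|z_\tau-\mu|^2},$$

where $\mu$ runs through the eigenvalues of $D$ with multiplicity. The quadratic form of this Hermitian matrix at $(z_\tau-D)X$ equals $|z_\tau|^2\|X\|^2-\|DX\|^2\ge2\tau\|X\|^2$. So the matrix is positive definite, and the minimizing $X$ shows $\Pi(\tau)\ge1/(2\tau)$ for $\tau=h\psi_N$.

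Next, let $e$ be a coordinate vector and $X=(z_h-D)^{-1}e$. By (8) and Lemma 2,

$$\max_k|X_k|^2\lesssim1+h\|X\|^2\le1+|\langle e,X\rangle|\le1+\max_k|X_k|.$$

The diagonal entries of the resolvent at $z_h$ are thus bounded, and $\Pi(h)\lesssim N$.

An eigenvalue with $|z_\tau-\mu|\ge h$ contributes at most four times as much to $\Pi(\tau)$ as to $\Pi(h)$. Every other eigenvalue contributes at least $N/2$ to $\Pi(h)$, so there are only $O(1)$ of them. Each of these contributes at most $3/|z_\tau-\mu|\le3/|z_0-\mu|$ to $\Pi(\tau)$. Hence,

$$N/\psi_N\lesssim N+1/\operatorname{dist}(z_0,\operatorname{spec}D),$$

which completes the proof of (12).

*Step 3.* The upper bound in (13) holds because $M$ is bounded and Lipschitz. Suppose that $\sigma_{\min}(M(\omega))$ is small, and let $N\to\infty$ through admissible values such as large primes. By (12) and Lemma 2, $\det M_N$ has a zero $\omega_N$ with $|\omega_N-\omega|\lesssim\sigma_{\min}(M(\omega))+h|\omega|$. Every accumulation point of these zeros lies in $\Sigma$. □

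We also need a discrete version of a semigroup estimate by Wei [18].

**Lemma 4.** *Let $W$ be a contraction on a finite-dimensional Hilbert space and $\varrho=\min_{|z|=1}\sigma_{\min}(z-W)$. The smallest $\ell$ with $\|W^\ell\|\le1/2$ lies between $1/(2\varrho)$ and $6/\varrho$.*

*Proof.* If $\|W^\ell\|\le1/2$, the Neumann series gives $1/\varrho\le2\ell$. Conversely, let $\varrho>0$ and $Y_j=\min\{j,\ell\}W^jX$. The vector $Y_{j+1}-WY_j$ has norm at most $\|X\|$ for $j<\ell$ and vanishes otherwise. Parseval's identity yields

$$\tfrac13\varrho^2\ell^3\|W^\ell X\|^2\le\varrho^2\sum_j\|Y_j\|^2\le\ell\|X\|^2.$$

Thus, $\ell=\lceil2\sqrt3/\varrho\rceil$ suffices, and this is at most $6/\varrho$ since $\varrho\le2$. □

**Theorem 1.** *Let the extremal be regular and nondegenerate. Then $X^*$ is the only fixed point of $T$. For all large admissible $N$,*

$$\ell_N\asymp\frac N{G_N}\asymp N+\frac1{1-\rho_N},\qquad G_N:=\min\Big\{1,\ \inf_{\omega\in\Sigma}\Big(\operatorname{Im}\omega+\frac{|\omega|^2}N\Big)\Big\}.\tag{14}$$

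*Proof.* Since $M_N(0)=M(0)$, the matrix $I-D$ is invertible. So $X^*$ is isolated in the set of fixed points, which is convex because $T$ is non-expansive.

The number $\varepsilon+(1-\varepsilon)z$ has modulus one if and only if

$$|z|^2=1+\varepsilon|z-1|^2.\tag{15}$$

This circle consists of points $z=|z|e^{\mathrm i\omega h}$, one for each $|\omega|\le\pi N$, with $|z|-1\asymp h^2\omega^2$. The value $\sigma_{\min}(z-D)$ is at least $|z|-1$ and differs from $h\psi_N(\omega)$ by at most $|z|-1$. Hence, Lemma 4 gives

$$N/\ell_N\asymp\min_{|\omega|\le\pi N}\big(\psi_N(\omega)+h\omega^2\big).$$

By (12), we may replace $\psi_N$ by $\sigma_{\min}(M_N)$. We may then replace $M_N$ by $M$, because the error $O(h|\omega|)$ is absorbed by $\sigma_{\min}(M(\omega))\gtrsim1$ near $\omega=0$ and by $h\omega^2$ elsewhere. With (13), we obtain

$$N/\ell_N\asymp\min_{\omega\in\mathbb R}\big(\sigma_{\min}(M(\omega))+h\omega^2\big)\asymp G_N.\tag{16}$$

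From $\rho_N^{\ell_N}\le1/2$ we get $1-\rho_N\ge1/(2\ell_N)$. If $G_N$ is small, (12) provides a real $\omega$ with $h\omega^2\lesssim G_N$ and an eigenvalue $\mu=e^{\mathrm i\omega h}+O(hG_N)$ of $D$. Then $1-\rho_N\le1-|\varepsilon+(1-\varepsilon)\mu|\lesssim hG_N$. If $G_N$ is not small, $\ell_N\asymp N$. □

**Corollary 1.** *In the setting of Theorem 1, $N\lesssim\ell_N\lesssim N^2$. We have $\ell_N\asymp N^2$ if and only if $\Sigma$ contains a real point, and $\ell_N\asymp N$ if $d=0$.*

*Proof.* We have $NG_N\gtrsim1$, and $NG_N\to\infty$ exactly if $\Sigma\cap\mathbb R=\emptyset$. If $d=0$, then $\mathcal F(y)\gtrsim|y(1)|^2$ by (7). So (10) and Lemma 2 give $\operatorname{Im}\omega\gtrsim1$ on $\Sigma$. □

## 4. Convergence Analysis under Diophantine Conditions

It remains to find out how fast $\Sigma$ approaches the real axis. Let

$$\Omega=\tfrac12(A-A^\top),\qquad S(t)=e^{(1-t)\Omega}(A-\Omega)e^{-(1-t)\Omega},\qquad w_i=e^{(1-s_i)\Omega}b_i.$$

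In this section, we multiply $x$ and $p$ by the orthogonal matrix $e^{(1-t)\Omega}$. This preserves (6c), replaces $b_i$ by $w_i$ in (6b), and turns (9) into

$$\dot x=S(t)x+\mathrm i\omega p,\qquad\dot p=-S(t)p+\mathrm i\omega x.\tag{17}$$

We use the symmetric matrices

$$V_\pm(t)=\int_0^tS(\tau)^2\,\mathrm d\tau-S(0)\pm S(t),\qquad H_0=P_0V_+(1)|_{E_0},\qquad H_1=P_1V_-(1)|_{E_1}.$$

**Lemma 5.** *For real $\omega=\nu\ge1$, the propagator of (17) from $t'$ to $t$ is $e^{\mathrm i\nu(t-t')J}+O(1/\nu)$. The solution without jumps and with initial value $(0,v)$, $|v|=1$, is*

$$\begin{aligned}x(t)&=\mathrm i\sin(\nu t)v-\mathrm i\frac{\cos\nu t}{2\nu}V_+(t)v+O(\nu^{-2}),\\p(t)&=\cos(\nu t)v+\frac{\sin\nu t}{2\nu}V_-(t)v+O(\nu^{-2}).\end{aligned}\tag{18}$$

*Proof.* The functions $a_\pm=e^{\mp\mathrm i\nu t}(x\pm p)$ satisfy $\dot a_\pm=e^{\mp2\mathrm i\nu t}Sa_\mp$, and hence

$$\frac{\mathrm d}{\mathrm dt}\Big(a_\pm\pm\frac{e^{\mp2\mathrm i\nu t}}{2\mathrm i\nu}Sa_\mp\Big)=\pm\frac1{2\mathrm i\nu}\big(S^2a_\pm+e^{\mp2\mathrm i\nu t}\dot Sa_\mp\big).$$

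So $a_\pm$ are constant up to $O(1/\nu)$, which is the first claim. Now insert $a_\pm=\pm v+O(1/\nu)$ and integrate. The oscillatory integral contributes $O(\nu^{-2})$, and we get

$$x+p=e^{\mathrm i\nu t}v+\frac1{2\mathrm i\nu}\Big(e^{\mathrm i\nu t}\Big(\int_0^tS^2\,\mathrm d\tau-S(0)\Big)+e^{-\mathrm i\nu t}S(t)\Big)v+O(\nu^{-2}).$$

For real $v$, the function $p$ is real and $x$ is imaginary. This gives (18), and complex $v$ follow by linearity. □

Let $\|\cdot\|_{\mathbb Z}$ denote the distance to the nearest integer.

**Assumption 1.** *The extremal is regular, $m\ge1$, $d\ge1$, and the following holds.*

(a) *$\Sigma$ contains no real point.*

(b) *For every $\kappa>0$, we have $\prod_{i=1}^m\|qs_i\|_{\mathbb Z}\gtrsim q^{-1-\kappa}$ for all integers $q\ge1$.*

(c) *For $j=0,1$, any $\min\{m,d_j\}$ of the vectors $P_jw_1,\dots,P_jw_m$ are linearly independent.*

(d) *For $j=0,1$, the eigenvalues of $H_j$ are simple. Each eigenpair $(\vartheta,e)$ has $w_1^\top e\ne0$, and the number*

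$$g=\frac2{\pi^2}\Big(\frac{w_1^\top V_-(s_1)e}{w_1^\top e}-\vartheta s_1\Big)$$

*satisfies $\|qs_1-g/q\|_{\mathbb Z}\ge q^{-1-\kappa}$ for every $\kappa>0$ and all sufficiently large integers $q$.*

By (b), the switching times are irrational, so every $N\ge2$ is admissible. Recall the number $r$ from (3).

**Lemma 6.** *Under Assumption 1, $\operatorname{Im}\omega\gtrsim|\omega|^{-2/r-\kappa}$ holds on $\Sigma$ for every $\kappa>0$.*

*Proof.* By (a) and symmetry, we may assume that $\nu=\operatorname{Re}\omega$ is large, that $\eta=(\operatorname{Im}\omega)^{1/2}$ is small, and that $\kappa<1$. Let $y$ be an eigenfunction with $y(0)=(0,v)$, $|v|=1$. By (10), $\mathcal F(y)\lesssim\eta^2$. All jumps are thus $O(\eta)$, and $y$ satisfies (18) with an additional error $O(\eta)$.

Put $\delta=\eta+1/\nu$. Write $\nu=q\pi/2+\theta$ with an integer $q$ and $|\theta|\le\pi/4$, and let $j\in\{0,1\}$ be the parity of $q$. By (7), both $\sin\nu\,(P_0+P_2)v$ and $\cos\nu\,(P_1+P_2)v$ are $O(\delta)$. Therefore,

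$$v=P_jv+O(\delta),\qquad\theta=O(\delta).$$

*Case $m>d$.* From $f_i=O(\eta)$ we get $\cos(q\pi s_i/2)\,w_i^\top P_jv=O(\delta)$. By (c), $|w_i^\top P_jv|\gtrsim1$ for all but at most $d_j-1$ indices. So at least $r$ indices satisfy

$$\|qs_i\|_{\mathbb Z}\le|\cos(q\pi s_i/2)|\lesssim\delta.$$

Now (b) gives $\delta\gtrsim q^{-(1+\kappa)/r}$. Since $r\ge2$, the same bound holds for $\eta$.

*Case $m\le d$.* Suppose that $\eta\le q^{-1-\kappa}$. Then $\delta\lesssim1/q$. The $E_j$-component of the terminal condition and (18) yield

$$(q\pi\theta-H_j)P_jv=O(q^{-\kappa}).$$

After multiplying $y$ by a unimodular constant, we thus have $q\pi\theta=\vartheta+O(q^{-\kappa})$ and $v=e+O(q^{-\kappa})$ for a normalized eigenpair of $H_j$. Let $\chi=w_1^\top V_-(s_1)e/w_1^\top e$. Dividing $f_1=O(\eta)$ by $w_1^\top v$ gives

$$\cos\nu s_1+\frac\chi{q\pi}\sin\nu s_1=O(q^{-1-\kappa}).$$

Hence, $\nu s_1=k\pi/2+\chi/(q\pi)+O(q^{-1-\kappa})$ for an odd integer $k$. This means $qs_1-g/q=k+O(q^{-1-\kappa})$, which contradicts (d) with exponent $\kappa/2$ for large $q$. So $\operatorname{Im}\omega>q^{-2-2\kappa}$, and the claim follows since $\kappa$ is arbitrary. □

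The next lemma shows that this bound is essentially attained at every scale.

**Lemma 7.** *Under Assumption 1, for every $\kappa>0$ and all large $Z$, there is $\omega\in\Sigma$ with $|\omega|\lesssim Z^{1+\kappa}$ and $\operatorname{Im}\omega\lesssim Z^{-2/r+4\kappa}$.*

*Proof.* Choose $j\in\{0,1\}$ with $d_j=d$, and let $\mathcal K=\{1,\dots,m-d+1\}$. This set has $r$ elements if $m\ge d$ and is empty otherwise. At most $d-1$ indices lie outside $\mathcal K$. Put $\delta=Z^{-1/r}$ and $a_i=(1-js_i)/2$.

*Step 1.* We find an integer $k$ with $Z\le k\lesssim Z^{1+\kappa}$ and

$$\|ks_i-a_i\|_{\mathbb Z}\le\delta\quad(i\in\mathcal K),\qquad\|ks_i-a_i\|_{\mathbb Z}\ge Z^{-2\kappa}\quad(i\notin\mathcal K).\tag{19}$$

Let $m\ge d$. We use the transference theorem [3, Chapter V, Theorem VI]. It states that if no integer $0<|k|<Y$ satisfies $\max_{\mathcal K}\|ks_i\|_{\mathbb Z}<\varrho$, then for arbitrary real $a_i'$ some integer $|k|\le\Lambda Y$ satisfies $\max_{\mathcal K}\|ks_i-a_i'\|_{\mathbb Z}\le\Lambda\varrho$, where $\Lambda=(1+Y^{-1}\varrho^{-r})/2$.

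By (b), this applies for large $Z$ with $Y=Z^{1+\kappa/2}$ and $\varrho=Y^{-(1+\kappa')/r}$, for any fixed $\kappa'>0$. We take $\kappa'$ small and shift the targets. It follows that every interval of length $Z^{1+\kappa}$ contains a solution of the first condition in (19).

Select $m+1$ distinct solutions in the required range. If all violate the second condition, two of them do so for the same index. Their difference $0<k'\lesssim Z^{1+\kappa}$ then satisfies $\prod_i\|k's_i\|_{\mathbb Z}\lesssim Z^{-1-2\kappa}$, which contradicts (b) for large $Z$.

For $m<d$, we apply the same argument to $m+1$ consecutive integers. It would give $\|k's_i\|_{\mathbb Z}\le2Z^{-2\kappa}$ for some $0<k'\le m$, which is impossible for large $Z$.

*Step 2.* Let $\nu=(2k+j)\pi/2$ and $c_i=\cos\nu s_i$. Then $|c_i|\asymp\|ks_i-a_i\|_{\mathbb Z}$ and $1/\nu\le\delta$. By Lemmas 2 and 5, a solution of (17) and (6b) with $\omega=\nu+O(\delta)$ and $y(0)=(0,v)$, $|v|=1$, satisfies

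$$\begin{aligned}x(t)&=\mathrm i\sin(\nu t)v+\sum_{s_l<t}\cos(\nu(t-s_l))\,w_lf_l+O(\delta),\\p(t)&=\cos(\nu t)v+\mathrm i\sum_{s_l<t}\sin(\nu(t-s_l))\,w_lf_l+O(\delta).\end{aligned}\tag{20}$$

Take $\omega=\nu$ and a unit vector $v\in E_j$ orthogonal to $w_i$ for all $i\notin\mathcal K$. Then $c_iw_i^\top v=O(\delta)$ for all $i$, and induction gives $f_i=O(\delta)$. Since $\mathcal B(\mathrm i\sin\nu\,v,\cos\nu\,v)=0$, we conclude $\sigma_{\min}(M(\nu))\lesssim\delta$. By (13), $\Sigma$ contains a point $\omega=\nu+O(\delta)$.

*Step 3.* We now apply (20) to a normalized eigenfunction for this $\omega$. Let $\zeta=\sum_lc_lw_lf_l$. Then $x(1)=\pm\zeta+O(\delta)$ if $j=0$, and $p(1)=\pm\mathrm i\zeta+O(\delta)$ if $j=1$. In both cases, (7) gives $P_j\zeta=O(\delta)$.

The terms of $\zeta$ with $l\in\mathcal K$ are $O(\delta)$, and the remaining vectors $P_jw_l$ are independent by (c). Hence, $c_lf_l=O(\delta)$ for all $l$. This bounds each part of $\mathcal F(y)$:

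- We have $\zeta=O(\delta)$, so the terminal term is $O(\delta^2)$ by (7).
- For $i\notin\mathcal K$, (19) gives $f_i=O(\delta Z^{2\kappa})$.
- For $i\in\mathcal K$, we insert $\sin(\nu(s_i-s_l))=c_l\sin\nu s_i-c_i\sin\nu s_l$ in (20) and obtain $p(s_i)=O(\delta)$. Thus, $f_i=O(\delta)$.

By (10) and Lemma 2, $\operatorname{Im}\omega\asymp\mathcal F(y)\lesssim\delta^2Z^{4\kappa}$. □

**Theorem 2.** *Under Assumption 1, the limit (3) holds, and $1-\rho_N\asymp1/\ell_N$ for large $N$.*

*Proof.* Lemma 6 gives $G_N\gtrsim\inf_{a>0}(a^{-2/r-\kappa}+a^2/N)$. Lemma 7 with $Z=N^{r/(2r+2)}$ gives $G_N\lesssim N^{-1/(r+1)+2\kappa}$. As $\kappa$ is arbitrary, $G_N=N^{-1/(r+1)+o(1)}$. Theorem 1 completes the proof. □

## 5. Convergence Analysis for Almost All Problems

We fix $U$, $c$, $x_0$, $Q$, and $R$, and first work with the parameter $\xi=(A,B,L,\lambda_{\rm f})$. It determines $\lambda(t)=e^{(1-t)A^\top}\lambda_{\rm f}$.

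The set $\mathcal R$ of parameters with regular $\lambda$ is open. On each of its components, $m$ and the values $u_i$ are constant and the $s_i$ are analytic. Moreover, $\mathcal R$ has full measure. Indeed, fix $(A,B,\lambda_{\rm f})$. By Sard's theorem, for almost all $L$ every tie between two control values is transversal and occurs in $(0,1)$. Ties between three values occur only for a null set of $L$, because a smooth curve is a null set in the plane.

We may discard a null set of pairs $(A,B)$ and assume the following. The eigenvalues of $A$ are simple, none lies on the imaginary axis, and no quotient of two different ones is rational. Every $B(u-u')$ with $u\ne u'$ in $U$ is a cyclic vector of $A$.

The number of switchings can exceed the number of parameters. In that case, $(s_1,\dots,s_m)$ is confined to a null set, and (b) does not follow from a Borel–Cantelli argument in $\mathbb R^m$. We use the theorem of Kleinbock and Margulis [14, Theorem A] instead: *if real-analytic functions $1,s_1,\dots,s_m$ on a domain are linearly independent over $\mathbb R$, then (b) holds at almost every point of the domain.* To check independence, we adapt the moment argument known from the converse of Abel's theorem; see [9].

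**Lemma 8.** *Condition (b) holds for almost all $\xi\in\mathcal R$ with $m\ge1$.*

*Proof.* Fix $(A,B)$ and regard the $s_i$ as functions of $\zeta=(L,\lambda_{\rm f})$. If $n=1$, then $\lambda$ is monotone, so $u_0,\dots,u_m$ are distinct. The differences $L(u_i)-L(u_{i-1})$ can then be varied independently, and so can the $s_i$.

Let $n\ge2$ and suppose that $\sum_i\beta_is_i$ is constant near $\zeta_0$ with $\beta\ne0$. The function $\sigma_i(t;\zeta)$ is linear in $\zeta$. Choose an injective $\hat L:U\to\mathbb R$ and a direction $\zeta_1$, and set

$$l_i=\hat L(u_i)-\hat L(u_{i-1}),\qquad F_i(t)=\sigma_i(t;\zeta_0)/l_i,\qquad\Gamma_i(t)=\sigma_i(t;\zeta_1)/l_i.$$

The linear functionals $\zeta_1\mapsto\Gamma_i(s_i(\zeta_0))$ are pairwise different. Indeed, if those for $i\ne k$ agree, their dependence on $L$ shows $\{u_{i-1},u_i\}=\{u_{k-1},u_k\}$. Their dependence on $\lambda_{\rm f}$ then shows that $e^{(s_i-s_k)A}$ has the eigenvalue $1$, which is excluded. We take $\zeta_1$ from the open dense set on which these functionals have distinct values.

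For $\zeta=\zeta_0+a\zeta_1+z(\hat L,0)$ with small $a$ and $z$, the switching times solve $F_i(s_i)+a\Gamma_i(s_i)=z$. Hence, $\partial_zs_i\ne0$ and $\partial_as_i=-\Gamma_i(s_i)\partial_zs_i$. The moments

$$\mu_k=\sum_i\beta_i\,\Gamma_i(s_i)^k\,\partial_zs_i$$

therefore satisfy $\partial_z\mu_{k+1}=-\partial_a\mu_k$ and $\mu_0=0$. It follows that $\partial_z^k\mu_k=0$, so each $\mu_k$ is a polynomial in $z$.

Set $a=0$ and consider the monic polynomial whose roots are the numbers $\Gamma_i(s_i)$ with $\beta_i\ne0$. Its coefficients solve a linear system with the Hankel matrix $(\mu_{k+l})$ and with moments on the right-hand side. The determinant is a squared Vandermonde determinant times the product of the nonzero numbers $\beta_i\partial_zs_i$. So the coefficients are rational functions of $z$.

Fix $i$ with $\beta_i\ne0$. Substituting $z=F_i(t)$ shows that $\Gamma_i$ is algebraic over the field $\mathbb C(F_i)$. The permitted directions $\zeta_1$ span the parameter space, so the same is true for every component of $e^{(1-t)A}B(u_i-u_{i-1})$. By cyclicity, it is true for $e^{-a_1t}$ and $e^{-a_2t}$, where $a_1\ne a_2$ are eigenvalues of $A$. These two functions are algebraically independent because $a_1/a_2\notin\mathbb Q$. This contradicts the fact that $\mathbb C(F_i)$ has transcendence degree one.

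The theorem of Kleinbock and Margulis and Fubini's theorem now give the claim. □

**Lemma 9.** *For almost all $\xi\in\mathcal R$ with $m\ge1$, conditions (c) and (d) hold and $\Sigma\cap\mathbb R\subseteq\{0\}$. The exceptional set does not depend on $\gamma$.*

*Proof.* All conditions verified below are unaffected by scaling the $b_i$, so $\gamma$ plays no role.

*Condition (c).* The substitution $\xi\mapsto(CAC^{-1},CB,L,C^{-\top}\lambda_{\rm f})$ leaves all $\sigma_i$ unchanged. By Fubini's theorem, it suffices to prove (c) for fixed $\xi$ and almost all $C\in\mathrm{GL}_n(\mathbb R)$. Fix $j$ and a set $\mathcal K$ of $\min\{m,d_j\}$ indices. The minors of $(P_jw_i)_{i\in\mathcal K}$ extend holomorphically to the connected group $\mathrm{GL}_n(\mathbb C)$. It is therefore enough to find one complex $C$ for which these vectors are independent.

Let $e_1$ be the first unit vector, and let $\Omega'$ be a small nonzero multiple of a real skew-symmetric tridiagonal matrix with nonzero superdiagonal entries. Since $e_1$ is cyclic for $\Omega'$, Taylor expansion and Vandermonde's determinant show that the vectors $e^{(1-s_i)\Omega'}e_1$, $i\in\mathcal K$, are independent. Choose a real orthogonal matrix $C_2$ that maps them into $E_j$.

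Let $A'$ be the upper triangular matrix with the eigenvalues of $A$ on its diagonal and $A'-A'^\top=2\Omega'$. Then $A'=C_0AC_0^{-1}$ for some $C_0$. Let $C_1$ be the spectral projector of $A'$ onto its eigenvector $e_1$, and set $C=C_2(C_1+\tau I)C_0$. By cyclicity, $C_1C_0b_i\ne0$. As $\tau\to0$, the vectors $w_i$ thus tend to nonzero multiples of $C_2e^{(1-s_i)\Omega'}e_1$. Any small $\tau\ne0$ will do.

*Condition (d).* Since $\partial s_1/\partial L(u_1)\ne0$, the mapping $\xi\mapsto(A,b,s_1)$ with $b=B(u_1-u_0)$ is a submersion. We may therefore argue for almost all $(A,b,s_1)$, here and in the last part of the proof.

The discriminant of $H_j$ is analytic in $A$. If $A=\operatorname{diag}(a_l)$ in an orthonormal basis adapted to $E_0,E_1,E_2$, the eigenvalues of $H_0$ and $H_1$ have the form $a_l^2$ and $a_l^2-2a_l$. So the discriminants are nonzero for almost all $A$. For such $A$, we have $w_1^\top e\ne0$ for almost all $(b,s_1)$.

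Now fix $A$ and $b$. On a compact interval of values $s_1$ on which $w_1^\top e\ne0$, the number $g$ is a smooth function of $s_1$, and $qs_1-g/q$ has derivative $q+O(1/q)$. The inequality in (d) thus fails on a set of measure $O(q^{-1-\kappa})$. The Borel–Cantelli lemma gives (d).

*Real points of $\Sigma$.* Let $\omega\in\Sigma$ be real and nonzero. By (10), $\mathcal F(y)=0$. Hence, $b^\top p(s_1)=0$, and $y$ is an eigenfunction with eigenvalue $\omega$ of the operator

$$\mathcal H_Ay=-\mathrm iJ(\dot y-\mathcal Ay),\qquad x(0)=0,\quad P_0x(1)=0,\quad Pp(1)=0.$$

This operator is self-adjoint in $L^2$ with compact resolvent, and its kernel has dimension $d_0$ for every $A$. The component $p$ is analytic, and it does not vanish identically because $\omega\ne0$. For a simple eigenvalue, $b^\top p(s_1)=0$ therefore defines a null set of $(b,s_1)$. It remains to show that the nonzero eigenvalues are simple for almost all $A$.

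For diagonal $A$ as above, $\mathcal H_A$ splits into scalar problems with simple eigenvalues. With $k^2=\omega^2-a_l^2$, a nonzero $\omega$ is an eigenvalue of such a problem if and only if $(\sin k)/k=0$ or $\cos k-a_l(\sin k)/k=0$, depending on the boundary condition. For fixed real $\omega$, both expressions are entire in $a_l$ and positive for $a_l<-|\omega|$. Choosing the $a_l$ successively outside countable sets, we obtain a matrix $A_0$ for which all nonzero eigenvalues of $\mathcal H_{A_0}$ are simple.

Along any line through $A_0$, the eigenvalues form countably many real-analytic branches by Rellich's theorem [13, Theorem VII.3.9]. Exactly $d_0$ branches vanish identically, and the others are pairwise distinct at $A_0$. So they meet at only countably many points of the line. Integration in polar coordinates completes the proof. □

We can now pass from the parameter $\xi$ to the data of Problem (1).

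**Theorem 3.** *Fix $U$, $c$, $x_0$, $Q$, and $R$ as in Section 1. For Lebesgue-almost all $(A,B,L,q_{\rm f},c_{\rm f})$, every extremal of Problem (1) is regular and nondegenerate, and every $N\ge2$ is admissible. If an extremal with $m$ switchings exists, the following holds for all $\gamma>0$ and $\varepsilon\in(0,1)$ as $N\to\infty$.*

(i) *If $d=0$, then $\ell_N\asymp N$.*

(ii) *If $d\ge1$ and $m\ge1$, then $\ell_N\asymp(1-\rho_N)^{-1}$ and*

$$\ell_N=N^{\alpha+o(1)},\qquad\alpha=1+\frac1{2+\max\{m-d,0\}}.$$

*Proof.* We may assume that $A$ is invertible and $L$ is injective. Then none of the functions $\langle\lambda(t),B(u-u')\rangle-L(u)+L(u')$ with $u\ne u'$ vanishes identically, since the first term cannot be a nonzero constant. The maximizing control is thus unique up to finitely many times. Let $x(1;\xi)$ be the terminal state that it produces from $x_0$, and define

$$\Psi(\xi)=\big(A,B,L,\,-P(\lambda_{\rm f}+Qx(1;\xi)),\,Rx(1;\xi)\big).$$

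The parameter $\xi$ gives an extremal exactly if $\Psi(\xi)=(A,B,L,Pq_{\rm f},c_{\rm f})$. With the fourth component taken in $\ker R$, the mapping $\Psi$ acts between spaces of equal dimension.

Every switching time, regular or not, is a simple zero of a time derivative, possibly of order zero, of one of the above functions. By the implicit function theorem, it lies on one of countably many analytic graphs over open sets of parameters. Hence, there are countably many analytic mappings such that $\Psi$ agrees with one of them at each point. In particular, $\Psi$ maps null sets to null sets. For almost all data, no extremal therefore comes from the complement of $\mathcal R$ or from the exceptional sets of Lemmas 8 and 9.

On $\mathcal R$, the mapping $\Psi$ is analytic. By (6), its derivative is singular if and only if $0\in\Sigma$. Sard's theorem excludes this for almost all data. The assertions now follow from Corollary 1 and Theorem 2. □

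**Remark 1.** All exponents $3/2,4/3,5/4,\dots$ occur on sets of positive measure. Take $n=1$, $A=-1$, $B=1$, $Q=0$, $q_{\rm f}=-1$, no terminal constraint, and $U=\{0,\dots,m\}$. Then $d=1$ and $\lambda(t)=e^{t-1}$. If the differences $L(i)-L(i-1)$ increase strictly within $(1/e,1)$, the control switches $m$ times, and this persists for nearby data.

## 6. A Modified Iterative Procedure

Slow modes almost escape the dampers at the switching times. We now add a damper that absorbs oscillations regardless of these times, by replacing $\varepsilon$ with $1-1/N$ at the first interface. The subproblems are unchanged, and the switching times need not be known.

Let $\Theta$ be the diagonal matrix with entries $h$ in the block $k=1$ and $1-\varepsilon$ in all other blocks. The modified iteration is

$$X^{\ell+1}=X^\ell-\Theta(X^\ell-TX^\ell).\tag{21}$$

Its linearization is $D_\Theta=I-\Theta(I-D)$. We use the norm $\|X\|_\Theta^2=\langle X,\Theta^{-1}X\rangle$, which satisfies $\|X\|\le\|X\|_\Theta\lesssim\sqrt N\|X\|$.

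**Theorem 4.** *Let the extremal be regular and nondegenerate, and let $N$ be admissible. Then (21) converges to $X^*$ from every starting point. The smallest $\ell$ with $\|D_\Theta^\ell\|_\Theta\le1/2$ is of exact order $N$.*

*Proof.* If $\|X-W\|\le\|X\|$, then $2\operatorname{Re}\langle X,W\rangle\ge\|W\|^2$, and hence

$$\|X-\Theta W\|_\Theta^2\le\|X\|_\Theta^2-\min\{\varepsilon,\tfrac12\}\|W\|^2.\tag{22}$$

We apply this to $X=X^\ell-X^*$ and $W=X^\ell-TX^\ell$. The iterates are bounded and the residuals tend to zero, so the iterates converge to the unique fixed point. Likewise, (22) with $W=(I-D)X$ shows that $D_\Theta$ is a contraction in the weighted norm, and Lemma 4 applies.

By (12), some $X\ne0$ satisfies $\|(I-D_\Theta)X\|_\Theta\le\|(I-D)X\|\lesssim h\|X\|_\Theta$. This gives the lower bound.

For the upper bound, let $|z|=1$, $X=\mathcal Iy$, and $\|X\|_\Theta^2=N$. Set $W=(I-D)X$ and

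$$Y=(z-D_\Theta)X=(z-1)X+\Theta W,\qquad\tau=\sqrt N\|Y\|_\Theta.$$

We have to show $\tau\gtrsim1$, so suppose that $\tau$ is small. Then $\|Y\|_1\le\tau$ and $|Y_1|\le\tau h$. Moreover, (22) gives $\|W\|^2\lesssim\tau$, and thus $|z-1|^2\lesssim\tau h$.

The number $z'=(z-\varepsilon)/(1-\varepsilon)$ satisfies (15), so $z'=e^{\mathrm i\omega h}$ with $|\operatorname{Im}\omega|\le1$. For $k\ge2$, we have $Y_k=(1-\varepsilon)((z'-D)X)_k$. The traces $y(t_1^\pm)$ are linear functions of $X_1$ and $(DX)_1=X_1-W_1$. Propagating from $t_1$ with Lemma 2, we obtain

$$1\lesssim\max_k|y(t_k^\pm)|\lesssim|X_1|+\sqrt\tau.$$

Hence, $|X_1|\gtrsim1$. The equation $Y_1=(z-1)X_1+hW_1$ now yields $|z-1|\lesssim h\sqrt\tau$. Since $\|X\|_1\le N$, it follows that

$$\|W\|_1\lesssim|W_1|+\|Y\|_1+|z-1|\,\|X\|_1\lesssim\sqrt\tau.$$

Finally, (11) with $\omega=0$ gives $|p(0)|\gtrsim1$ and $|M(0)p(0)|\lesssim\sqrt\tau$. For small $\tau$, this contradicts nondegeneracy. □

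In the Euclidean norm, the linearization of (21) thus reduces every error by a factor $\delta\in(0,1)$ within $O(N\log(N/\delta))$ steps.

## 7. Case Studies

**7.1. A Scalar Minimum-Fuel Problem.** The exceptional set in Theorem 3 cannot be omitted. For $s\in(0,1)$, consider

$$\min\int_0^1u\,\mathrm dt\quad\text{s.t.}\quad\dot x=-x+u,\quad x(0)=0,\quad x(1)=1-e^{s-1},\quad u\in\{0,1\}.\tag{23}$$

The adjoint state is $\lambda(t)=e^{t-s}$, and the control switches from $0$ to $1$ at time $s$. Thus, $m=d=1$. With $k^2=\omega^2-1$, we compute

$$M(\omega)=\mathrm i\omega\frac{\sin k}k+\frac1\gamma\Big(\cos k(1-s)-\frac{\sin k(1-s)}k\Big)\Big(\cos ks+\frac{\sin ks}k\Big).$$

For real $\omega$, the first term is imaginary and the second one is real. The modulus of the first term is comparable to the distance from its zeros $0$ and $\pm(1+j^2\pi^2)^{1/2}$, $j\ge1$. The second term is Lipschitz. It is nonzero at $0$ and equals $(-1)^j\varphi_j(s)^2/\gamma$ at the other zeros, where

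$$\varphi_j(s)=\cos j\pi s+\frac{\sin j\pi s}{j\pi}.$$

For large admissible $N$, relation (16) therefore gives

$$\frac N{\ell_N}\asymp\min_{j\ge1}\Big(\varphi_j(s)^2+\frac{j^2}N\Big).\tag{24}$$

For rational $s$, no $\varphi_j(s)$ vanishes because $\pi$ is transcendental, and $\cos j\pi s$ takes finitely many values. The value zero occurs exactly if the reduced denominator is even, and then along an arithmetic progression. This proves the first two rows of Table 1. The third row is immediate from (24).

**Table 1.** Iteration counts for Problem (23) along admissible $N$.

| Switching time $s$ | Example | Order of $\ell_N$ |
|---|---|---|
| rational with odd denominator | $1/3$ | $N$ |
| rational with even denominator | $1/2$ | $N^{3/2}$ |
| zero of some $\varphi_j$ | $1-\arctan(\pi)/\pi\approx0.598$ | $N^2$ |

Each of the three sets is dense in $(0,1)$. Since the right-hand side of (24) is continuous in $s$, Baire's theorem shows that $\log\ell_N/\log N$ has limit inferior $1$ and limit superior $2$ for a residual set of $s$.

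**7.2. Reported Iteration Counts.** The linear-quadratic test problem in [10] has $Q=2I$ and no terminal constraint, so $d=0$. The counts reported there for $N=2,4,8,16$ are $22$, $35$, $70$, and $129$, in line with Corollary 1. For Fuller's problem, whose terminal cost is linear in one state, the counts for $N=4,8,16$ are $117$, $483$, and $1665$. This is close to the upper order in Corollary 1. These runs use discretized subproblems, and Fuller's problem is nonlinear, so the comparison is only qualitative.

## 8. Conclusion

For linear-quadratic problems with finite control sets, the local cost of adding subintervals is governed by the position of the switching times relative to the nodes of a wave system. For almost all data with at least one switching, the exponent depends only on the number of switchings and on the terminal conditions. No fixed choice of $\gamma$ and $\varepsilon$ changes it, whereas a stronger relaxation at one interface gives linear growth in a weighted norm.

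Our counts describe the method near the solution, and we have not estimated how the size of this neighborhood depends on $N$. Bounds for the initial nonlinear phase, discretized subproblems, and nonlinear dynamics remain open.

## References

[1] K. Ammari, A. Henrot, and M. Tucsnak. "Asymptotic behaviour of the solutions and optimal location of the actuator for the pointwise stabilization of a string." In: *Asymptotic Analysis* 28 (2001), pp. 215–240.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed. Springer, 2017.

[3] J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

[4] R. Chill, L. Paunonen, D. Seifert, R. Stahn, and Y. Tomilov. "Non-uniform stability of damped contraction semigroups." arXiv:1911.04804.

[5] E. B. Davies and B. Simon. "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle." In: *Journal of Approximation Theory* 141 (2006), pp. 189–213.

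[6] U. Felgenhauer. "On stability of bang-bang type controls." In: *SIAM Journal on Control and Optimization* 41 (2003), pp. 1843–1867.

[7] G. França and J. Bento. "How is distributed ADMM affected by network topology?" arXiv:1710.00889.

[8] M. J. Gander and L.-D. Lu. "Non-overlapping Schwarz methods in time for parabolic optimal control problems." arXiv:2408.12512.

[9] P. A. Griffiths. "Variations on a theorem of Abel." In: *Inventiones Mathematicae* 35 (1976), pp. 321–390.

[10] F. M. Hante, R. Krug, and M. Schmidt. "Time-domain decomposition for mixed-integer optimal control problems." In: *Applied Mathematics & Optimization* 87.3 (2023), Article 36.

[11] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem. "Explicit convergence rate of a distributed alternating direction method of multipliers." arXiv:1312.1085.

[12] S. Jaffard, M. Tucsnak, and E. Zuazua. "Singular internal stabilization of the wave equation." In: *Journal of Differential Equations* 145 (1998), pp. 184–215.

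[13] T. Kato. *Perturbation Theory for Linear Operators*. 2nd ed. Springer, 1976.

[14] D. Y. Kleinbock and G. A. Margulis. "Flows on homogeneous spaces and Diophantine approximation on manifolds." In: *Annals of Mathematics* 148 (1998), pp. 339–360.

[15] J. E. Lagnese and G. Leugering. *Domain Decomposition Methods in Optimal Control of Partial Differential Equations*. Birkhäuser, 2004.

[16] L.-D. Lu and T. Vanzan. "Weak scalability of time parallel Schwarz methods for parabolic optimal control problems." arXiv:2603.07768.

[17] L. W. Neustadt. "The existence of optimal controls in the absence of convexity conditions." In: *Journal of Mathematical Analysis and Applications* 7 (1963), pp. 110–117.

[18] D. Wei. "Diffusion and mixing in fluid flow via the resolvent estimate." In: *Science China Mathematics* 64 (2021), pp. 507–518.
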